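# A Square-Root Limit for Jump Restore Light Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump Restore replaces the large steps of Metropolis light transport by killing and respawning, and it has been reported to outperform the samplers it is built from. We determine how large this gain can be, and whether another rule for the global moves could increase it.

Fix a target, a large step distribution, and a local kernel that preserves the target but need not be reversible. Consider any Markov sampler that runs this kernel at unit rate and adds transfers to fresh large step samples, at arbitrary state-dependent rates and in detailed balance with the target. Jump Restore is such a sampler. We prove that if it overcomes worst-case start-up bias with $T$ density evaluations, then Metropolis with any fixed large step probability does so with $O(T^2)$. The bound holds on general state spaces, has no logarithmic factor, and is attained by Jump Restore. It fails for transfers without detailed balance.

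For two separated copies of a $d$-dimensional product density with coordinatewise local steps, we also find the exact exponential growth rates of the cost. Metropolis pays twice the Bhattacharyya distance. Jump Restore pays the strictly smaller Chernoff information, which is optimal for transfers of this kind, with or without detailed balance.

## 1 Introduction

A renderer based on Markov chain Monte Carlo (MCMC) has two sources of new paths. Small steps perturb the current path, and large steps draw a fresh one. The question is how to combine them.

**Existing approaches.** Metropolis–Hastings (MH) attempts a large step with a fixed probability $\ell$, wherever the chain happens to be. The Jump Restore algorithm of Holl, Singh and Seidel [2025] keeps the same small steps, but kills the chain at a rate inversely proportional to the target density and then respawns it. Its fresh samples are therefore requested mostly from dark states. Holl et al. report substantial gains and support them by an ordering of Dirichlet forms.

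Such an ordering does not say how large the gain can be. It also leaves room for further improvement through two freedoms that their framework emphasizes: nonreversible local dynamics, and transfers that depend on the exit point.

**Our results.** We count the density evaluations needed to bring the bias of ergodic averages below a fixed level from every initial state. The local kernel is fixed and preserves the target, as in the experiments of Holl et al.

1. Transfers in detailed balance can at best reduce the cost of MH to its square root, up to a constant (Theorem 6.1). The local kernel may be nonreversible.
2. Jump Restore attains this limit (Proposition 6.2).
3. Transfers without detailed balance can exceed it by an unbounded factor (Proposition 6.3), though only when the target and the large step distribution have small overlap.
4. For reversible samplers, the reciprocal of this overlap limits the gain in asymptotic variance (Theorem 6.4).
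5. On two separated copies of a product density, Jump Restore is faster than MH by a factor exponential in the dimension, and its exponent is optimal among all transfer mechanisms (Theorem 7.1).

**Outline of this work.** Section 2 discusses earlier work. Sections 3–5 define the samplers and their cost. Section 6 presents the square-root limit and its examples, and Section 7 treats high dimension. The longer proofs are in Appendices A–C.

## 2 Related work

**Light transport.** MH entered rendering with Veach and Guibas [1997]. Kelemen et al. [2002] introduced large steps in primary sample space. Related combinations of local and global moves are analyzed by Samsonov et al. [2022].

**Regeneration.** Restore is due to Wang et al. [2021], who prove invariance, a central limit theorem and a criterion for uniform ergodicity. Brockwell and Kadane [2005] and Douc et al. [2022] also pass between modes through an artificial atom or a region of low density. We know of no earlier general upper bound on the speed-up of Restore over MH with large steps.

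**Square-root limits.** Chen et al. [1999] showed that lifting a chain gives at most a square-root speed-up, up to a logarithm. See Eberle and Lörler [2024] and Gao et al. [2026] for diffusions. A lift of a chain preserves the stationary flux across every cut. Restore does not: in Proposition 6.2 it raises the flux between two modes from order $\varepsilon^2$ to order $\varepsilon$. The bounds for lifts therefore do not apply. Comparing Dirichlet forms is also insufficient by itself, since mixing times are not stable under such comparisons [Ding and Peres 2013].

**Overlap.** The overlap of two distributions governs the accuracy of free energy estimation [Bennett 1976]. Our examples exploit the difference between needing one sample in the overlap and needing two at once. The same effect distinguishes the acceptance rates of simulated and parallel tempering [Park 2008].

**Tools.** We use the minorization of the independence sampler from Mykland et al. [1995], the Cheeger argument [Lawler and Sokal 1988], and exponential tilting [Chernoff 1952]. Lemma 3.2 is a form of the known relation between averaged mixing and hitting times [Aldous et al. 1997; Peres and Sousi 2015].

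## 3 Markov chain Monte Carlo

### 3.1 Setting

Let $E$ be the measurable space of contributing paths. The **large step distribution** $\mu$ is a measure on $E$ with $\mu(E)\le1$. Its missing mass represents paths with zero contribution. The **target** is a probability measure $\pi=w\mu$ with $w:E\to(0,\infty)$. Their **overlap** is
$$\delta:=\mu\big(\min(1,w)\big).$$
The **local kernel** $M$ is any Markov kernel with $\pi M=\pi$.

Inner products and norms are those of $L^2(\pi)$, and $\operatorname{osc}g:=\sup g-\inf g$. The Dirichlet form of a $\pi$-invariant kernel $Q$ is
$$\mathcal F_Q(g):=\langle g,g-Qg\rangle=\tfrac12\iint\pi(dx)Q(x,dy)\,(g(y)-g(x))^2 .$$

### 3.2 Start-up bias

For a $\pi$-invariant process with semigroup $(\kappa_v)$, put $K_t:=\frac1t\int_0^t\kappa_v\,dv$. In discrete time, put $K_t:=\frac1t\sum_{v<t}\kappa_v$. We call $t>0$ **admissible** if
$$|K_t(x,S)-\pi(S)|\le\tfrac14\quad\text{for all }x\in E\text{ and all measurable }S.$$
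Equivalently, the ergodic average of every $[0,1]$-valued integrand has bias at most $1/4$ from every start.

**Lemma 3.1.** Let $0<\pi(S)\le1/2$, and let $J$ be the stationary rate of exits from $S$. Every admissible $t$ satisfies $tJ\ge\pi(S)/4$.

*Proof.* Started from $\pi(\cdot\mid S)$, the process stays in $S$ up to time $t$ with probability at least $1-tJ/\pi(S)$. Admissibility forces this probability to be at most $3/4$. ∎

**Lemma 3.2.** Let $Q$ be a $\pi$-invariant kernel, and let $\tau_B$ be the first time $n\ge0$ at which its chain is in $B$. Suppose $\mathrm E_x\tau_B\le H$ for all $x$ and all $B$ with $\pi(B)\ge1/2$. Then every positive integer $n\ge8H$ is admissible.

*Proof.* Let $F:=\sum_{i<n}Q^i1_S$, so that $|F-QF|\le1$. Let $m$ be a $\pi$-median of $F$. Optional stopping at the hitting times of $\{F\le m\}$ and $\{F\ge m\}$ gives $|F-m|\le H$. Since $\pi F=n\pi(S)$, we obtain $|F/n-\pi(S)|\le2H/n$. ∎

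## 4 Metropolis–Hastings with large steps

Let $I$ be the kernel that draws $y$ from $\mu$ and accepts it with probability $\min(1,w(y)/w(x))$. Paths with zero contribution are rejected.

**Definition 4.1.** For $\ell\in(0,1)$, the **MH chain with large step probability $\ell$** has kernel
$$P:=(1-\ell)M+\ell I.$$
Its **start-up cost** $N_\ell$ is its least admissible number of steps, or $\infty$ if there is none.

For symmetric small steps and uniform large steps, this is the usual MH chain with a mixture proposal.

**Dark states.** For a level $\theta>0$, define
$$s(\theta):=\mu\big(\min(1,w/\theta)\big),\qquad\chi:=\min(1,\theta/w),\qquad\rho:=\frac{\chi\pi}{\theta s(\theta)} .$$
Since $\pi\chi=\theta s(\theta)$, the measure $\rho$ is a probability. The function $s(\cdot)$ is continuous and nonincreasing, with limits $\mu(E)$ at $0$ and $0$ at $\infty$. Write $s=s(\theta)$.

The inequality $\min(1,ab)\ge\min(1,a)\min(1,b)$ gives
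$$I(x,\cdot)\ge s\,\chi(x)\,\rho .\tag{1}$$
Consequently,
$$\mathcal F_P\ge(1-\ell)\mathcal F_M+\ell s\,\mathcal R,\qquad\text{where }\mathcal R(g):=\pi\big(\chi\,(g-\rho g)^2\big).\tag{2}$$
The probability of accepting a large step from $x$ is
$$s(w(x))\le\chi(x)+s,\tag{3}$$
as one sees by treating $w(x)\le\theta$ and $w(x)>\theta$ separately.

## 5 Transfer mechanisms

We now let the sampler decide, from its current state, how often to request a fresh path and which paths to accept.

**Definition 5.1.** A **transfer mechanism** is a pair of measurable functions $q:E^2\to[0,\infty)$ and $b:E\to[0,\infty)$ with $\pi b<\infty$ such that, for all $x,y$,
$$q(x,y)\le w(x)b(x),\qquad\int q(x,z)\,\mu(dz)=\int q(z,x)\,\mu(dz).\tag{4}$$
It is **reversible** if $q$ is symmetric. Its **process** $X$ is the jump process with generator
$$Ag(x):=Mg(x)-g(x)+\frac1{w(x)}\int q(x,y)\,(g(y)-g(x))\,\mu(dy).$$

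Thus $X$ takes local steps at rate $1$. At rate $b(x)$ it draws $y$ from $\mu$, and it transfers there with probability $q(x,y)/(w(x)b(x))$. The second condition in (4) says that the transfers preserve $\pi$. Reversibility of the mechanism places no restriction on $M$.

By (4), the total transfer rate satisfies
$$k(x):=\frac1{w(x)}\int q(x,y)\,\mu(dy)\le\frac{\pi b}{w(x)} .\tag{5}$$
The jump chain has the finite invariant measure $(1+k)\pi$. Hence $X$ is $\pi$-invariant and nonexplosive from $\pi$-almost every state. Its law just after the first transfer is absolutely continuous with respect to $\pi$, so it is nonexplosive from every state.

**Cost.** We charge one density evaluation for the initial state, for each local step, and for each draw from $\mu$.

**Definition 5.2.** The **start-up cost** of a mechanism is $T:=\inf\{C(t):t\text{ admissible}\}$, where
$$C(t):=1+t+\sup_x\mathrm E_x\int_0^tb(X_v)\,dv .$$

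Stationarity gives $C(t)\ge1+t+t\,\pi b$.

**Jump Restore as a special instance.** Jump Restore with expected tour lifetime $1/c$ kills at rate $k=c/w$ and respawns from $\mu$. Spawns with zero contribution die immediately and are redrawn. This is the reversible mechanism
$$q\equiv c/\mu(E),\qquad b=q/w,\qquad\pi b=c .$$
Here $c$ refers to the normalized target. It equals $\tilde c/p_\lambda$ in the notation of Holl et al.

**MH as a special instance.** The choice $q(x,y)=\frac\ell{1-\ell}\min(w(x),w(y))$ with $b\equiv\frac\ell{1-\ell}$ gives the chain $P$ run at rate $1/(1-\ell)$.

## 6 The square-root limit

**Theorem 6.1.** Let $M$ be any $\pi$-invariant kernel, let $\ell\in(0,1)$, and put $C_\ell:=12000/(\ell(1-\ell)^2)$. Consider a transfer mechanism with start-up cost $T<\infty$.

(i) If the mechanism is reversible, then
$$N_\ell\le C_\ell\,T^2,$$
and for all $g\in L^2(\pi)$,
$$\operatorname{Var}_\pi g\le\frac{320\,T^2}{\ell(1-\ell)}\,\mathcal F_P(g).\tag{6}$$

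(ii) In general, $N_\ell\le C_\ell\,T\max(T,1/\delta)$.

The proof is in Appendix A. We have not optimized the constants.

The form $\mathcal F_P$ does not change when $M$ is replaced by its reversible part $(M+M^*)/2$. So (6) bounds the relaxation time of a fully reversible MH chain by $O(T^2)$. Nonreversible local dynamics and Restore can each yield a square root, but together they cannot yield a fourth root of that relaxation time.

**Core idea.** Choose the level $\theta$ so that a fresh path exceeds it with probability at most $1/(8T)$. Within the budget $T$, transfers between two states above this level are unlikely and can be deleted. Detailed balance then bounds the rate of the remaining transfers out of bright states by a multiple of $\chi$. By (1), MH can imitate them at a rate reduced by a factor of order $T$. The remaining difficulty is that the other large steps of MH may interrupt useful local motion. We control this through the Green function of the chain.

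### 6.1 Example: Jump Restore attains the limit

Let $0<\varepsilon\le1/2$ and $E=\{1,2\}\times\{\mathrm{lo},\mathrm{hi}\}$. For each mode $j$, set
$$\mu(j,\mathrm{lo})=\tfrac\varepsilon2,\quad\mu(j,\mathrm{hi})=\tfrac{\varepsilon^2}2,\qquad\pi(j,\mathrm{lo})=\tfrac\varepsilon2,\quad\pi(j,\mathrm{hi})=\tfrac{1-\varepsilon}2 .$$
The kernel $M$ keeps $j$ and resamples the level from its target distribution.

**Proposition 6.2.** In this example, Jump Restore with $c=1$ has $T\le26/\varepsilon$, whereas for every $\ell$,
$$N_\ell\ge\frac1{8\ell\varepsilon^2}\ge\frac{T^2}{5408\,\ell}.$$

*Proof.* Let $S:=\{j=1\}$. Since $\min(a,b)\le\sqrt{ab}$, the stationary rate at which MH exits $S$ is
$$J\le\ell\,\mu(1_S\sqrt w)\,\mu(1_{S^c}\sqrt w).\tag{7}$$
Here this is at most $\ell\varepsilon^2$, and Lemma 3.1 gives the bound on $N_\ell$.

Couple two Restore processes by using the same times for local steps and drawing the same levels. After the first local step they have the same killing rate, so we can merge them at the next killing. An interval between local steps starts at level lo with probability $\varepsilon$, and then contains a killing with probability $1/2$. By Wald's identity, the mean merging time is at most $1+2/\varepsilon\le3/\varepsilon$. Hence $t=12/\varepsilon$ is admissible.

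The level is itself a Markov process, and it is stationary from the first local step on. Before that step we use $b\le1/\varepsilon$. Thus $C(t)\le1+t+1/\varepsilon+t\le26/\varepsilon$. ∎

So both the exponent $2$ and the factor $1/\ell$ in Theorem 6.1(i) are sharp.

### 6.2 Example: nonreversible transfers

**Proposition 6.3.** There are three-state examples with arbitrarily small $\delta$, a reversible $M$, and a nonreversible mechanism such that $T\le73$ and $N_\ell\ge1/(4\ell\delta)$.

*Proof.* Let $0<\varepsilon\le1/16$ and $z:=1-\varepsilon-\varepsilon^2$. On $\{1,2,3\}$, take
$$\mu=(\varepsilon,\varepsilon^2,z),\qquad\pi=(z,\varepsilon^2,\varepsilon),$$
so that $\delta=2\varepsilon+\varepsilon^2$. Let $M$ fix state $2$ and otherwise resample from $\pi(\cdot\mid\{1,3\})$. With indices modulo $3$, set $q(i,i+1):=\varepsilon^2/(\mu_i\mu_{i+1})$, and let $q$ vanish elsewhere. Then (4) holds with $b=(1/z,1/z,1)\le2$.

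The process moves from $2$ to $3$ at rate $1$, and from $3$ to $1$ at rate at least $1/2$. It therefore reaches state $1$ in mean time at most $3$. Started there, its law stays within $1-z\le1/8$ of $\pi$ in total variation. Hence $t=24$ is admissible and $C(t)\le73$.

MH leaves state $2$ with probability $2\ell\varepsilon\le\ell\delta$ per step. Apply Lemma 3.1 with $S=\{2\}$. ∎

By Theorem 6.1(i) with $\ell=1/2$, every reversible mechanism has cost $\Omega(\delta^{-1/2})$ here. Transfers that depend on the exit point can thus beat every tuning of Jump Restore by an unbounded factor. This mechanism is tailored to its target, and we do not propose it as a rendering algorithm.

### 6.3 Asymptotic variance

Let $\sigma_P^2(f)$ and $\sigma_A^2(f)$ be the stationary asymptotic variances of the ergodic average of $f$, per step and per unit time respectively. In stationarity, a unit of time costs $1+\pi b$ evaluations.

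**Theorem 6.4.** Let both $M$ and the mechanism be reversible. For every $f\in L^2(\pi)$,
$$\sigma_P^2(f)\le\frac5{\ell(1-\ell)\,\delta}\,(1+\pi b)\big(\sigma_A^2(f)+2\operatorname{Var}_\pi f\big).$$
For fixed $\ell$, Jump Restore attains the order $1/\delta$.

The proof is in Appendix B.

## 7 Global discovery in high dimension

The quadratic gap also occurs with ordinary Gaussian small steps. Let $\varphi$ be a probability density on $[0,1]$ that is bounded away from $0$ and $\infty$ and is not almost everywhere constant. Take
$$E=\{1,2\}\times[0,1]^d,\qquad\mu\text{ uniform},\qquad w(j,x)=\prod_{i=1}^d\varphi(x_i).$$
This is an idealized scene with two families of paths whose contribution is a product over bounces. The kernel $M$ picks a coordinate $x_i$ uniformly and applies a Metropolis step with a wrapped Gaussian proposal of fixed variance. It never changes $j$. Define
$$Z(\alpha):=\int_0^1\varphi^\alpha,\qquad Z_*:=\min_{0\le\alpha\le1}Z(\alpha).$$
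Then $-\log Z(1/2)$ is the Bhattacharyya distance between $\varphi$ and the uniform density, and $-\log Z_*$ is their Chernoff information.

**Theorem 7.1.** Fix $\varphi$, the proposal variance, $\ell\in(0,1)$ and $c>0$. As $d\to\infty$:

(i) MH has $N_\ell=Z(1/2)^{-2d}\,e^{O(\sqrt d)}$.

(ii) Jump Restore has $T=Z_*^{-d}\,e^{O(\sqrt d)}$.

(iii) Every transfer mechanism, reversible or not, has $T\ge Z_*^{-d}/5$.

Moreover, $Z(1/2)^2<Z_*\le Z(1/2)$.

The proof is in Appendix C. The last inequality shows that the gain is exponential for every such $\varphi$.

**Example.** Let $\varphi=4$ on $[0,1/5]$ and $\varphi=1/4$ elsewhere. Then $Z_*=Z(1/2)=4/5$. Up to factors $e^{O(\sqrt d)}$, Jump Restore costs $(5/4)^d$ and MH costs $(5/4)^{2d}$.

**A single mode.** For fixed $c$, Theorem 6.1 has no converse. Remove the label $j$. By (13) below, the mechanism $q=b=0$ has cost $O(d\log d)$, so $N_\ell$ is polynomial in $d$.

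Now start Jump Restore with $c=1$ from $\mu$. A tour can visit $\{w>1\}$ only if it spawns there or survives to its first local step. This has probability at most $\mu(w>1)+\pi(w\le1)=\delta$. At most $C(t)$ tours start by time $t$ on average, so admissibility requires $C(t)\delta\ge3/4-\delta$. Hence $T\ge3/(8\delta)\ge\frac38Z_*^{-d}$, and Jump Restore is exponentially slower than MH.

## 8 Conclusion

For a fixed invariant local kernel and transfers in detailed balance, the largest possible improvement in start-up cost over MH with large steps is a square root, and Jump Restore reaches it. On two separated copies of a product density, Jump Restore also has the best possible exponent.

A larger improvement requires something outside these assumptions. Proposition 6.3 shows that nonreversible transfers can provide it. Our bounds do not address local dynamics that fail to preserve the target, dynamics that change from tour to tour, or samplers that learn their large step distribution.

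## A Proof of the square-root limit

Fix an admissible $t$. It suffices to prove Theorem 6.1 with $C(t)$ in place of $T$, so in this appendix we write $T:=C(t)$. Put
$$U:=4(1+t)\le4T,\qquad s_*:=\frac{1-\ell}{8T}.$$

### A.1 Choice of the level

**Case (i).** If $\mu(E)>s_*$, choose $\theta>0$ with $s(\theta)=s_*$. Otherwise set $\theta:=0$, $\chi:=0$ and $\mathcal R:=0$. In both situations put $s:=s_*$. Inequalities (2) and (3) remain true when $\theta=0$.

**Case (ii).** Let $\theta_0:=\max(1,\frac t{1+t}\pi b)$. Let $\theta$ be the least level with $\theta\ge\theta_0$ and $s(\theta)\le s_*$, and put $s:=s(\theta)$. Either $s=s_*$, or $\theta=\theta_0$ and $s\ge\delta/\theta_0$. In the latter situation, $U/s\le U\theta_0/\delta\le4T/\delta$.

In both cases,
$$s\le\tfrac18,\qquad Us\le\tfrac{1-\ell}2,\qquad\Lambda:=\frac U{\ell s}\le\frac{32}{\ell(1-\ell)}\times\begin{cases}T^2&\text{in case (i)},\\ T\max(T,1/\delta)&\text{in case (ii)}.\end{cases}\tag{8}$$

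**Lemma A.1.** There is a mechanism whose averaging kernel $\tilde K_t$ is within $3/8$ of $\pi$ in total variation from every state, and whose transfer rate satisfies
$$t\,\tilde k(x)\le(1+t)\,\theta/w(x)\quad\text{whenever }w(x)>\theta .$$

*Proof.* In case (ii) the original mechanism works, by (5).

In case (i), let $D:=\{w\le\theta\}$. Then $\mu(D^c)\le s$ and $\pi(D)\le\theta s$. Let $\tilde q$ equal $0$ on $D^c\times D^c$ and $q$ elsewhere. It is symmetric, so $(\tilde q,b)$ is a mechanism.

Couple the two processes until $X$ first makes a deleted transfer. By (4), such transfers occur at rate at most $b(X_v)\mu(D^c)$. The coupling therefore fails by time $t$ with probability at most $Ts\le1/8$. This gives the first claim.

Let $\beta:=\pi(b1_D)$. For $x\notin D$, symmetry and (4) give
$$\tilde k(x)=\frac1{w(x)}\int_Dq(y,x)\,\mu(dy)\le\frac\beta{w(x)} .$$
To bound $\beta$, run $X$ in stationarity. Local steps enter $D$ at rate at most $\pi(D)$. By symmetry, transfers enter $D$ at the same rate as they leave it, which is at most $\beta\mu(D^c)\le\beta s$. The strong Markov property at the first visit to $D$ now yields
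$$t\beta=\mathrm E_\pi\int_0^t(b1_D)(X_v)\,dv\le T\,\mathrm P_\pi(X\text{ visits }D\text{ by time }t)\le T\big((1+t)\theta s+t\beta s\big).$$
Since $Ts\le1/8$ and $\beta<\infty$, it follows that $t\beta\le(1+t)\theta$. ∎

### A.2 An approximate Poisson equation

Fix $B$ with $\pi(B)\ge1/2$, and let $f:=1-1_B/\pi(B)$. Then $\pi f=0$, $|f|\le1$, and $f=1$ off $B$.

**Lemma A.2.** There are functions $V$ and $r$ such that
$$f=V-MV+r,\qquad0\le V\le U,\qquad|r|\le U\chi,\qquad\pi r=0 .\tag{9}$$

*Proof.* Let $\tilde A$ and $(\tilde\kappa_v)$ be the generator and semigroup from Lemma A.1. The kernel $\tilde K_t$ preserves $\pi$ and contracts oscillations by the factor $3/4$. Hence $g:=\sum_{j\ge0}\tilde K_t^jf$ converges uniformly, with $\operatorname{osc}g\le8$ and $g-\tilde K_tg=f$. Set
$$V:=\int_0^t(1-v/t)\,\tilde\kappa_vg\,dv .$$
Then $\operatorname{osc}V\le4t$. The backward equation and integration by parts give $-\tilde AV=g-\tilde K_tg=f$ pointwise. Add a constant so that $0\le V\le4t$.

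Define $r:=f-(V-MV)$. Then $\pi r=0$ and $|r|\le1+4t\le U$. Moreover, $-r$ is the transfer part of $\tilde AV$, so $|r|\le4t\tilde k\le U\theta/w$ on $\{w>\theta\}$. ∎

From now on the mechanism enters only through (9). By (3), $|V-IV|\le U(\chi+s)$. Together with (8) and (9), this gives the drift inequality
$$V-PV=(1-\ell)(1-r)+\ell(V-IV)\ge\frac{1-\ell}2-U\chi\qquad\text{off }B.\tag{10}$$

### A.3 A Poincaré inequality

**Lemma A.3.** Every bounded $g\ge0$ that vanishes on $B$ satisfies $\|g\|^2\le10\Lambda\,\mathcal F_P(g)$.

*Proof.* Let $m:=\rho g$, or $m:=0$ if $\theta=0$. Define
$$h:=\big(\min(g,m/2)^2+(g-m)_+^2\big)^{1/2}.$$
This is a $1$-Lipschitz function of $g$, and it vanishes on $B$. Checking the ranges $g\le m/2$, $m/2<g\le m$ and $g>m$ shows that
$$g^2\le5h^2,\qquad|h^2-m^2/4|\le(g-m)^2 .$$
By (9),
$$\|h\|^2=\langle h^2,f\rangle=\langle h^2,V-MV\rangle+\langle h^2-m^2/4,\,r\rangle .$$
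The last term is at most $U\mathcal R(g)$. Invariance of $\pi$ and the Cauchy–Schwarz inequality give
$$\langle h^2,V-MV\rangle=\iint\pi(dx)M(x,dy)\big(h(y)^2-h(x)^2\big)\big(V(y)-\tfrac U2\big)\le U\sqrt{2\mathcal F_M(g)}\,\|h\| .$$
Therefore $\|h\|^2\le2U^2\mathcal F_M(g)+2U\mathcal R(g)$. By (8), $U^2\le(1-\ell)\Lambda$ and $U=\ell s\Lambda$. Hence (2) gives $\|h\|^2\le2\Lambda\mathcal F_P(g)$. ∎

Now let $g$ be bounded with median $0$. Each of $g_+$ and $g_-$ vanishes on a set of mass at least $1/2$, and $\mathcal F_P(g_+)+\mathcal F_P(g_-)\le\mathcal F_P(g)$. Thus $\operatorname{Var}_\pi g\le10\Lambda\mathcal F_P(g)$. With (8) and density of the bounded functions, this proves (6).

### A.4 Hitting times

**Lemma A.4.** If $\theta>0$, the MH chain satisfies $\mathrm E_\rho\tau_B\le43\Lambda/(1-\ell)$.

*Proof.* Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. It preserves positivity, constants and $\pi$-integrals. Statements about functions in this proof hold $\pi$-almost everywhere. Define the Green function
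$$G:=\sum_{n\ge0}(1_{B^c}P^*)^n\Big(1_{B^c}\frac{d\rho}{d\pi}\Big),\qquad\text{so that }\pi G=\mathrm E_\rho\tau_B .$$

*Boundedness.* The measure $\chi(x)\pi(dx)\rho(dy)$ is symmetric, so (1) implies $P^*1_B\ge\ell s\rho(B)\chi$, where $\rho(B)>0$. By telescoping,
$$\sum_{n\ge0}(1_{B^c}P^*)^n(1_{B^c}P^*1_B)\le1.$$
As $d\rho/d\pi$ is a multiple of $\chi$, the function $G$ is bounded.

We have $G=0$ on $B$ and $G-P^*G=d\rho/d\pi$ off $B$. Hence $\mathcal F_P(G)=\rho G=:m$. If $m=0$, then $G=0$ and we are done. Otherwise, (2) and Lemma A.3 give
$$\mathcal R(G)\le\frac m{\ell s},\qquad\|G\|^2\le10\Lambda m .\tag{11}$$

*Large values of $G$.* By (11), $\pi(G1_{G>m/4})\le4\|G\|^2/m\le40\Lambda$.

*Small values of $G$.* Consider
$$\psi:=2\min(G,m/4)-\min(G,m/2).$$
It takes values in $[0,m/4]$, equals $G$ on $\{G\le m/4\}$, and vanishes on $B$ and on $\{G\ge m/2\}$. In particular $\psi\le(G-m)^2/m$, so (11) gives $\pi(\chi\psi)\le1/(\ell s)$.

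For $z>0$, let $e_z:=(1-P^*)\min(G,z)$. Off $B$,
$$P^*\min(G,z)\le\min(P^*G,z)\le\min(G,z),$$
so $e_z\ge0$ there. On $B$ we have $e_z\ge-P^*G$, and $\pi(1_BP^*G)=\rho(B^c)\le1$. Since $\pi e_z=0$, the positive and negative parts of $e_z$ each have integral at most $1$. Thus $|\langle e_z,V\rangle|\le U$, and
$$\langle\psi,V-PV\rangle=\langle2e_{m/4}-e_{m/2},V\rangle\le3U.$$

Integrating (10) against $\psi\pi$ gives
$$\tfrac{1-\ell}2\,\pi\psi\le3U+U\pi(\chi\psi)\le3U+\Lambda .$$
As $U\le\Lambda/8$, we get $\pi\psi\le3\Lambda/(1-\ell)$. Adding the two contributions proves the lemma. ∎

**Completion of the proof.** Let $(Y_n)$ be the MH chain, started at any $x$. If $\theta=0$, then (10) and optional stopping give $\mathrm E_x\tau_B\le2U/(1-\ell)$.

If $\theta>0$, use (1) to realize each transition as a draw from $\rho$ with probability $\ell s\chi(Y_n)$, and as a draw from a residual kernel otherwise. Let $\xi\ge1$ be the index of the first state drawn from $\rho$, and put $\tau:=\min(\xi,\tau_B)$. At most one such draw occurs up to time $\tau$, so
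$$\ell s\,\mathrm E_x\sum_{n<\tau}\chi(Y_n)\le1.$$
Optional stopping in (10), first at $\min(\tau,n)$ and then with $n\to\infty$, gives $\frac{1-\ell}2\mathrm E_x\tau\le U+\Lambda$. Also $\mathrm E_x\tau_B\le\mathrm E_x\tau+\mathrm E_\rho\tau_B$.

For either value of $\theta$, we conclude that
$$\mathrm E_x\tau_B\le\frac{46\Lambda}{1-\ell}.$$
Lemma 3.2 yields $N_\ell\le1+368\Lambda/(1-\ell)$, and (8) completes the proof of Theorem 6.1. ∎

## B Proof of the variance bound

Assume $\pi f=0$ and $\sigma_A^2(f)<\infty$. We use the variational characterization of asymptotic variance for reversible processes [Kipnis and Varadhan 1986]. For bounded $g$, it gives
$$\sigma_P^2(f)+\|f\|^2=2\sup_g\frac{\langle f,g\rangle^2}{\mathcal F_P(g)},\qquad\langle f,g\rangle^2\le\tfrac12\sigma_A^2(f)\,\mathcal F_A(g),\tag{12}$$
with $0/0:=0$. Here
$$\mathcal F_A(g)=\mathcal F_M(g)+\tfrac12\iint q(x,y)(g(y)-g(x))^2\,\mu(dx)\mu(dy)\le\mathcal F_M(g)+2(\pi b)\,\mu(g^2),$$
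where the inequality follows from symmetry and (5).

Take $\theta:=1+\pi b$, so that $s=s(\theta)\ge\delta/\theta$. Given a bounded $g$, subtract a constant so that $\rho g=0$. Put $g':=g1_{w>\theta}$. Then
$$\mathcal R(g)=\|g-g'\|^2+\theta\,\mu(g'^2).$$
Since $\mathcal F_M(g')\le2\mathcal F_M(g)+4\|g-g'\|^2$, we obtain $\mathcal F_A(g')\le2\mathcal F_M(g)+4\mathcal R(g)$.

Write $\langle f,g\rangle=\langle f,g'\rangle+\langle f,g-g'\rangle$. By (12) and the Cauchy–Schwarz inequality,
$$\langle f,g\rangle^2\le\big(\tfrac12\sigma_A^2(f)+\|f\|^2\big)\big(2\mathcal F_M(g)+5\mathcal R(g)\big).$$
By (2), the last factor is at most $5\mathcal F_P(g)/(\ell(1-\ell)s)$. The inequality of Theorem 6.4 now follows from (12).

For sharpness, take the example of Section 6.1, where $\delta=\varepsilon+\varepsilon^2$. Let $f=\pm1$ according to the mode. By (7), $\mathcal F_P(f)\le4\ell\varepsilon^2$, so $\sigma_P^2(f)\ge1/(2\ell\varepsilon^2)-1$. For Jump Restore with $c=1$, the autocovariance of $f$ at lag $v$ is the probability that no killing occurs by time $v$. Hence $\sigma_A^2(f)$ is twice the mean time to the first killing, which gives $\sigma_A^2(f)\le6/\varepsilon$. ∎

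## C Proof of the high-dimensional exponents

**Comparison of the exponents.** The function $\log Z$ is strictly convex and vanishes at $0$ and $1$. It therefore has a negative minimum at some $\alpha_*\in(0,1)$. Convexity gives
$$\log Z(1/2)\le\frac{\log Z_*}{2\max(\alpha_*,1-\alpha_*)}<\tfrac12\log Z_* .$$

**Lower bounds.** Lemma 3.1 and (7) give $N_\ell\ge Z(1/2)^{-2d}/(2\ell)$.

For an arbitrary mechanism, let $S:=\{j=1,\ w>1\}$, so that $(1-\delta)/2\le\pi(S)\le1/2$. In stationarity, exits from $S$ and entries into $S$ have the same rate $J$. Counting entries and using (4),
$$J\le\tfrac12\pi(w\le1)+\tfrac12(\pi b)\,\mu(w>1).$$
Hence $tJ\le C(t)\delta/2$. For admissible $t$, Lemma 3.1 gives $4C(t)\delta\ge1-\delta$. As $C(t)\ge1$, this implies $T\ge1/(5\delta)$. Finally, $\min(1,w)\le w^{\alpha_*}$ gives $\delta\le Z_*^d$. This proves (iii) and the lower bounds in (i) and (ii).

**Local dynamics.** Let $\nu$ have density $\prod_i\varphi(x_i)$. The one-coordinate kernel dominates $\eta\varphi(y)\,dy$ for some fixed $\eta\in(0,1]$. In continuous time the coordinates evolve independently, each being refreshed at rate $\gamma:=\eta/d$. So within a mode the spectral gap is at least $\gamma$, and
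$$e^{L(M-1)}(x,\cdot)\ge\tfrac12\nu\qquad\text{for }L:=\gamma^{-1}\log(2d).\tag{13}$$

For any level $\theta>0$ we have $\nu\chi=\theta s\le1$ and $\theta s\,(\nu g)^2\le2\nu(\chi g^2)+2\operatorname{Var}_\nu g$. Averaging over the two modes gives
$$\mathcal F_M(g)+\pi(\chi g^2)\ge\tfrac13\gamma\theta s\,\|g\|^2 .\tag{14}$$

**Spectral bounds.** Regard both samplers as reversible mechanisms, as in Section 5. For Jump Restore, take $\theta=1$. Then $k\ge\min(c,1)\chi$, and the transfer part of $\mathcal F_A(g)$ equals $\pi(k(g-\mu g)^2)$. For MH and any $\theta$, (1) gives $k\ge\ell s\chi$, and the transfer part is at least $\ell s\mathcal R(g)$.

Apply (14) to $g$, and to $g-\mu g$ or $g-\rho g$ respectively. It shows that the bottom of the spectrum of $1-M+k$ and the spectral gap of $-A$ are both at least
$$\lambda:=\begin{cases}\min(c,1)\,\gamma\delta/3&\text{for Jump Restore},\\ \ell\gamma\,\theta s(\theta)^2/3&\text{for MH}.\end{cases}$$

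**Start-up from an arbitrary state.** Let $\xi$ be the time of the first transfer. Started from $\nu$ in either mode, $\mathrm P(\xi>v)\le e^{-\lambda v}$. By (13), every $x$ satisfies $\mathrm P_x(\xi>L+1/\lambda)\le\frac12+\frac1{2e}$. Hence
$$y(x):=\mathrm E_x\xi\le4(L+1/\lambda).$$

Given the past, the state at time $\xi$ has density at most $e^{O(d)}$ with respect to $\pi$. By the spectral gap, its law is within $1/8$ of $\pi$ after a further time $v_0=O(d/\lambda)$. The bias of $K_t$ is therefore at most $1/8+(\sup y+v_0)/t$. Since $1/\lambda\ge d$, some $t=O(d/\lambda)$ is admissible.

For MH, every set of mass at least $1/2$ is then hit by time $t$ with probability at least $1/4$. The mean number of steps needed to hit it is at most $4t/(1-\ell)$. By Lemma 3.2,
$$N_\ell=O\big(d^2/(\theta s(\theta)^2)\big),\quad\text{uniformly in }\theta.\tag{15}$$

For Jump Restore, $(1-M+k)y=1$. Integrating against $\pi$ gives $\mu y=1/c$, and hence $Ay=k/c-1$. Since $b=k$, Dynkin's formula yields $\mathrm E_x\int_0^tb(X_v)\,dv\le c\,(t+\sup y)$. Thus
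$$T=O(d^2/\delta).\tag{16}$$

**Tilting.** For $\alpha\in(0,1)$, let $\mu_\alpha:=w^\alpha\mu/Z(\alpha)^d$ and $\theta:=\exp(d\,Z'(\alpha)/Z(\alpha))$. Under $\mu_\alpha$, the variable $\log(w/\theta)$ is centered with variance $O(d)$. By Jensen's inequality,
$$s(\theta)\ge Z(\alpha)^d\,\theta^{-\alpha}\,\mu_\alpha\big(e^{-|\log(w/\theta)|}\big)\ge Z(\alpha)^d\,\theta^{-\alpha}\,e^{-O(\sqrt d)} .$$
For $\alpha=1/2$, this gives $\theta s(\theta)^2\ge Z(1/2)^{2d}e^{-O(\sqrt d)}$. For $\alpha=\alpha_*$ we have $\theta=1$, so $\delta\ge Z_*^de^{-O(\sqrt d)}$. Substituting into (15) and (16) completes the proof of Theorem 7.1. ∎
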